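# On the Connectivity of Adversarially Robust Policies in Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy is robust if the strongest observation adversary cannot lower its value. Li et al. (2026) exhibit a two-state problem whose robust policies form a set with a cut point, and use it to explain why adversarial training gets trapped. We ask whether one robust policy can always be deformed into another without losing robustness, and how much must be lost when it cannot. First, *the robust policy space is contractible in every environment if and only if the perturbation relation is transitive*. In that case it also determines the homotopy type of every superlevel set of the adversarial return. Second, once a single pair is removed from a transitive relation, *the robust policy space can have the homotopy type of any nonempty finite complex*, and deciding whether the optimum can be reached within it is PSPACE-hard. Finally, policies that are robust at $k$ times the attack radius are always joined by a path of normalized vulnerability $O(\min\{1,\sqrt H/k\})$, where $H$ is the effective horizon. This bound does not depend on the states, the actions or the metric, and *it is tight already for two actions on the real line*.

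## 1 Introduction

Reinforcement learning agents can lose much of their return when their observations are slightly perturbed. Zhang et al. (2020) modeled this threat by the state-adversarial Markov decision process and showed that an optimal robust policy need not exist. Li et al. (2024; 2025) then identified the intrinsic setting, ISA-MDP, in which perturbations preserve optimal actions and a Bellman optimal policy is itself robust.

Even there, training may fail to reach that policy. Li et al. (2026) compare standard policy optimization (SPO) with adversarially robust policy optimization (ARPO), and find that ARPO often stops at robust policies of low return. Their explanation centers on the *robust policy space*, the set of policies that lose nothing under attack. In their two-state example, deleting one point disconnects this space. Their method, BARPO, is meant to let the agent improve along robust trajectories.

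This raises a question that comes before the choice of a training method: *do robust trajectories between robust policies exist at all?* The robust policy space in their example is pinched, but it is still connected. To our knowledge, neither its shape in general nor the loss of robustness needed to cross between its pieces has been studied.

In this paper, we answer both questions for finite MDPs. The starting point is that a policy is robust exactly when it is the worst choice from the menus that it offers to the adversary. Menus can be deformed freely, and the worst choices from a menu form a convex set. Deformations of menus therefore lift to deformations of policies. Our contributions are as follows.

- We characterize the perturbation relations for which the robust policy space is always connected. They are the transitive ones, and for them the space is contractible.
- We prove that, for transitive perturbations, the superlevel sets of ARPO are homotopy equivalent to those of SPO restricted to robust policies. This gives an exact form to the explanation of Li et al. (2026).
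- We show that one missing pair permits arbitrary topology, exponentially many isolated robust policies, and PSPACE-hard reachability. All three occur in two-action ISA-MDPs with $\epsilon$-balls on a line.
- We determine the worst-case vulnerability barrier between robust policies up to an absolute constant. The upper bound comes from an adversary whose radius is redrawn at every step. The lower bound applies to every continuous trajectory, whatever objective produced it.

## 2 Preliminaries and Notations

**MDP and SPO.** An MDP $(\mathcal S,\mathcal A,r,\mathbb P,\gamma,\mu_0)$ has finite state and action sets, rewards in $[0,1]$, and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. The stationary policies form the polytope $\Pi=\Delta(\mathcal A)^{\mathcal S}$, and we write $\pi(s)$ for $\pi(\cdot|s)$. The value functions are $V^\pi$ and $Q^\pi$, and SPO maximizes $V^\pi(\mu_0)=\mathbb E_{s\sim\mu_0}V^\pi(s)$.

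**ISA-MDP and ARPO.** A *perturbation relation* assigns to each state a set $B(s)\subseteq\mathcal S$ containing $s$. Its iterates are $B^0(s)=\{s\}$ and $B^{k+1}(s)=\bigcup_{o\in B(s)}B^k(o)$. An adversary $\nu:\mathcal S\to\mathcal S$ turns $\pi$ into the policy $(\pi\circ\nu)(s)=\pi(\nu(s))$. Define
$$W_k^\pi(s)=\min\big\{V^{\pi\circ\nu}(s):\ \nu(s')\in B^k(s')\text{ for all }s'\big\},\qquad W^\pi=W_1^\pi .$$
ARPO maximizes $W^\pi(\mu_0)$. The problem is an *ISA-MDP* if $\arg\max_aQ^*(o,a)=\arg\max_aQ^*(s,a)$ whenever $o\in B(s)$. Our positive results do not need this property, and all our counterexamples have it.

**Robust Policy Space.** Following Li et al. (2026), let
$$\mathcal R=\{\pi\in\Pi:\ W^\pi(s)=V^\pi(s)\text{ for all }s\}.$$
To measure approximate robustness, define the *vulnerability* and its sublevel sets by
$$\operatorname{Vul}_k(\pi)=(1-\gamma)\max_s\big(V^\pi(s)-W_k^\pi(s)\big)\in[0,1],\qquad \mathcal R_k(\eta)=\{\pi:\operatorname{Vul}_k(\pi)\le\eta\}.$$
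Thus $\mathcal R=\mathcal R_1(0)$. These sets contain all state-independent policies. They are compact and semialgebraic, because $W_k^\pi(s)$ is a minimum of finitely many continuous rational functions of $\pi$.

**Terminology Clarification.** The relation $B$ is *transitive* if $B^2=B$. A space is *contractible* if it can be continuously shrunk to a point within itself. A map is *null-homotopic* if it can be continuously deformed to a constant map. If $B$ consists of the $\epsilon$-balls of a metric, then $B^k(s)$ lies in the ball of radius $k\epsilon$, and $B$ is transitive exactly when the distinct balls partition $\mathcal S$.

## 3 Transitivity Decides the Shape of the Robust Policy Space

This section first describes robust policies through menus. We then use that description to treat transitive perturbations, and show how its conclusions fail without transitivity.

### 3.1 Robust Policies as Worst Choices from Menus

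A *menu* $K$ assigns a nonempty polytope $K(s)\subseteq\Delta(\mathcal A)$ to each state. A policy $\sigma$ is a *selection* of $K$ if $\sigma(s)\in K(s)$ for all $s$. Each policy $\pi$ defines the menus
$$C_k^\pi(s)=\operatorname{conv}\{\pi(o):o\in B^k(s)\}.$$

**Lemma 3.1 (Pessimal Selections).** *Every menu $K$ has a value $U_K$ such that $V^\sigma\ge U_K$ for all selections $\sigma$, and the set $\operatorname{Pess}(K)$ of selections with $V^\sigma=U_K$ is nonempty and convex. A selection $\sigma$ belongs to this set if and only if*
$$\langle c-\sigma(s),Q^\sigma(s,\cdot)\rangle\ge0\quad\text{for all }s\text{ and all }c\in K(s).\tag{1}$$
*Moreover, $W_k^\pi=U_{C_k^\pi}$. In particular, $\pi\in\mathcal R$ if and only if $\pi\in\operatorname{Pess}(C_1^\pi)$.*

This is standard dynamic programming. A pessimal selection, like the strongest adversary, may jump when the menu moves. The next lemma shows that such jumps create no topological obstruction.

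**Lemma 3.2 (Lifting).** *Let $Y$ be a compact semialgebraic set. Suppose each $K_y(s)$, $y\in Y$, is the convex hull of a finite list of points of $\Delta(\mathcal A)$ that depend polynomially on $y$. Then the projection of*
$$Z=\{(y,\sigma):y\in Y,\ \sigma\in\operatorname{Pess}(K_y)\}$$
*onto $Y$ is a homotopy equivalence.*

Both lemmas are proved in Appendix C.1.

### 3.2 Transitive Adversaries Preserve Connectivity

When $B$ is transitive, a second attack achieves nothing that the first could not. The attacked policy is then robust, which leads to the following theorem.

**Theorem 3.1 (Robust Policies Carry the ARPO Landscape).** *Let $B$ be transitive. For every MDP and every $c\in\mathbb R$, the inclusion*
$$\{\pi\in\mathcal R:V^\pi(\mu_0)\ge c\}\ \hookrightarrow\ \{\pi\in\Pi:W^\pi(\mu_0)\ge c\}$$
*is a homotopy equivalence. In particular, $\mathcal R$ is contractible. Furthermore, every strict local maximizer of ARPO belongs to $\mathcal R$.*

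Thus a valley of ARPO separates two robust policies exactly when every robust path between them loses natural return to the same depth. The example of Li et al. (2026) has $B(s)=\mathcal S$, so the theorem applies to it. Transitivity cannot be weakened.

**Theorem 3.2 (Connectivity Dichotomy).** *Fix $\mathcal S$, $B$, $\gamma$ and $\mathcal A$ with $|\mathcal A|\ge2$. The following are equivalent:*

1. *$B$ is transitive.*
2. *$\mathcal R$ is contractible for all rewards and transitions.*
3. *$\mathcal R$ is connected for all rewards and transitions that give an ISA-MDP.*

The proofs are in Appendices C.2 and C.3. For example, three equally spaced states with nearest-neighbor perturbations already admit a disconnected robust policy space.

### 3.3 One Missing Pair Permits Arbitrary Topology

Call an instance *nearly transitive* if it is a two-action ISA-MDP on points of the real line, $B$ consists of $\epsilon$-balls, and $B$ is obtained from an equivalence relation by deleting one unordered pair of states.

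**Theorem 3.3 (Universality).** *Fix $\gamma$, and let $X\subseteq[0,1]^m$ be defined by finitely many polynomial inequalities $f_j\le0$.*

1. *There is a nearly transitive instance in which $\mathcal R$ is the disjoint union of an affine copy of $X$ and an affine cube. The cube contains an optimal policy.*
2. *For every $z^*\in X$, there is a nearly transitive instance in which $\mathcal R$ deformation retracts onto a homeomorphic copy of $X$, with the optimal policies sent to $z^*$.*

*For rational data and bounded degree, both instances can be built in polynomial time.*

**Corollary 3.1.** *Among nearly transitive instances:*

1. *$\mathcal R$ can have the homotopy type of any nonempty finite simplicial complex.*
2. *$\mathcal R$ can have $2^m$ isolated points with $O(m)$ states.*
3. *For any fixed rational $\gamma$, it is PSPACE-hard to decide whether a given deterministic robust policy is joined to an optimal policy by a path in $\mathcal R$.*

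The proofs are in Appendix D. The first statement is a complete classification, since every compact semialgebraic set can be triangulated. The third holds even though an optimal robust policy of an ISA-MDP can be computed by linear programming.

## 4 Bridging Robust Policies via a Random Attack Radius

Exactly robust paths may therefore fail to exist for ordinary norm balls. In this section, we determine how much vulnerability a path must allow when its endpoints withstand a larger radius.

### 4.1 A Dimension-Free Bound on the Barrier

Fix $k\ge1$ and let $\varphi$ be the angle $180^\circ/(k+2)$. Consider an adversary that draws a radius $j\in\{0,\dots,k\}$ at every step with probability $p_j$, and then attacks within $B^j$. We choose the following weights, and write the resulting menu as a Minkowski sum:
$$p_j=\frac{2}{k+2}\sin^2\big((j+1)\varphi\big),\qquad K^\pi(s)=\sum_{j=0}^kp_j\,C_j^\pi(s).\tag{2}$$
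One further attack within $B$ shifts the law of the radius by one. This shift is hard to detect, so the menu is almost closed under attack. That property replaces transitivity.

**Theorem 4.1 (Upper Bound on the Barrier).** *For every MDP, every $B$, every $k\ge1$ and every $\eta\ge0$, the inclusion $\mathcal R_k(\eta)\hookrightarrow\mathcal R_1(\eta+\delta_k)$ is null-homotopic, where*
$$\delta_k=\frac{\sin\varphi}{\sqrt{1-\gamma\cos^2\varphi}}\le\min\Big\{1,\frac{4\sqrt H}{k+2}\Big\}.$$
*In particular, any two policies in $\mathcal R_k(\eta)$ are joined by a path on which $\operatorname{Vul}_1\le\eta+\delta_k$. If they lie in one component of $\{\pi:W_k^\pi(\mu_0)\ge c\}$, the path can also be chosen with natural return at least $c$ throughout.*

The proof is in Appendix E.1. Hence all components and holes of $\mathcal R_k(\eta)$, however many there are, disappear at the smaller radius once an extra vulnerability $\delta_k$ is allowed. No smoothness of the policy or the environment is assumed.

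### 4.2 The Square Root of the Horizon Is Necessary

**Theorem 4.2 (Lower Bound on the Barrier).** *There is an absolute constant $c_0>0$ with the following property. For every $\gamma\in[1/2,1)$ and $k\ge1$, there is a two-action ISA-MDP on $O(kH^2)$ points of the real line, with $\epsilon$-ball perturbations, such that:*

1. *The optimal policy $\pi^*$ is unique. Both $\pi^*$ and a second deterministic policy $\pi^\circ$ are exactly robust at radius $k\epsilon$.*
2. *Every continuous path from $\pi^\circ$ to $\pi^*$ contains a policy $\pi$ with*
$$\operatorname{Vul}_1(\pi)\ \ge\ (1-\gamma)\big(V^\pi(\mu_0)-W^\pi(\mu_0)\big)\ \ge\ c_0\min\{1,\sqrt H/k\}.$$
*This remains true if the action probabilities at the endpoints are changed by at most $1/10$.*
3. *$W^\pi$ is nondecreasing along the segment from any policy to $\pi^*$.*

The proof is in Appendix E.2. Together, the two theorems show that the worst-case barrier is $\Theta(\min\{1,\sqrt H/k\})$. To guarantee a path of small vulnerability $\delta$, robustness of the endpoints at a radius of order $\epsilon\sqrt H/\delta$ is both sufficient and necessary.

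Part 3 shows that this barrier differs from the traps of ARPO. Every nonempty superlevel set of ARPO is star-shaped in this instance, yet no continuous training method gets from $\pi^\circ$ to the optimum while staying robust. By Theorem 3.1, this cannot happen for transitive perturbations.

## 5 Conclusion

We studied whether robust policies can be joined without giving up robustness. For transitive perturbations they always can, and the robust policy space captures the topology of the ARPO landscape. For every other perturbation relation the space can be disconnected, and one missing pair suffices for arbitrary topology. Robustness at a larger radius restores approximate connectivity, at the sharp rate $\sqrt H/k$.

## A Outline of Appendix

- **Appendix B:** Related work and the origins of the tools used here.
- **Appendix C:** Proofs of Lemmas 3.1 and 3.2 and of Theorems 3.1 and 3.2.
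- **Appendix D:** Proofs of Theorem 3.3 and Corollary 3.1.
- **Appendix E:** Proofs of Theorems 4.1 and 4.2.
- **Appendix F:** Limitations and future work.

## B Related Work

**Robustness to State Perturbations.** The closest result is the cut-point example of Li et al. (2026, Proposition 3.2), from which we take the definition of $\mathcal R$. The dynamic program for the strongest adversary is due to Zhang et al. (2020). Sun et al. (2022) view attacks as policy perturbations, and study the topology of the set of attacked versions of one fixed policy. Our menus $C_k^\pi$ are convex versions of that set. We let the policy vary and study those policies that are their own worst perturbation.

**Geometry of Policy Optimization.** The set of value functions has been described for MDPs (Dadashi et al., 2019), for uncertain dynamics (Wang et al., 2022), and for memoryless POMDPs (Anderson and Montúfar, 2026). Müller and Montúfar (2022) give a semialgebraic treatment of memoryless policy optimization. Zeng et al. (2023) prove that superlevel sets are connected in standard policy optimization, while Kitamura et al. (2026) exhibit suboptimal strict local optima in robust MDPs. For neural classifiers, Zhao et al. (2020) and Tatro et al. (2020) study robustness barriers along paths in weight space. These works do not treat the set of policies unaffected by observation attacks.

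**Techniques.** Describing a self-consistent allocation as a choice from a menu is the idea behind the taxation principle of mechanism design (Hammond, 1979). Theorem 3.3 is in the spirit of the universality theorem for Nash equilibria (Datta, 2003). Evaluating polynomials by chains of states is standard for parametric Markov chains (Junges et al., 2021). Comparing two attack radii appears in tolerant robust learning (Ashtiani et al., 2023), and comparing noise laws over a trajectory appears in policy smoothing (Kumar et al., 2022). Our noise acts on the scalar radius, which is why the dimension does not enter. The weights in (2) are a discrete form of the squared-cosine density of minimal Fisher information (see Bickel, 1981).

## C Analysis on Transitive Perturbations

### C.1 Menus and Lifting

*Proof of Lemma 3.1.* For $V\in\mathbb R^{\mathcal S}$, put $Q_V(s,a)=r(s,a)+\gamma\sum_{s'}\mathbb P(s'|s,a)V(s')$ and
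$$(\mathcal T_KV)(s)=\min_{c\in K(s)}\langle c,Q_V(s,\cdot)\rangle .$$
This is a monotone $\gamma$-contraction. Let $U_K$ be its fixed point. A selection $\sigma$ satisfies $\mathcal T_KV^\sigma\le V^\sigma$, and iterating gives $U_K\le V^\sigma$. Equality holds exactly when $\mathcal T_KV^\sigma=V^\sigma$, which is (1).

Equality also holds exactly when $U_K$ solves the Bellman equation of $\sigma$, that is, when every $\sigma(s)$ minimizes $\langle\cdot,Q_{U_K}(s,\cdot)\rangle$ on $K(s)$. So $\operatorname{Pess}(K)$ is a product of nonempty faces.

For $K=C_k^\pi$, every admissible $\pi\circ\nu$ is a selection. Each minimizing face contains some $\pi(o)$ with $o\in B^k(s)$, so one such adversary attains $U_K$ at all states. ∎

We use the following theorem of Smale (1957). A continuous surjection between connected, locally contractible compact metric spaces, whose fibers are contractible and locally contractible, induces isomorphisms on all homotopy groups.

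*Proof of Lemma 3.2.* The set of pairs $(y,\sigma)$ with $\sigma$ a selection of $K_y$ is a polynomial image of $Y$ times a product of simplices. It is therefore compact and semialgebraic. Condition (1) need only be checked on the listed generators, and $Q^\sigma$ is continuous and rational in $\sigma$. Hence $Z$ is compact and semialgebraic too. Both $Y$ and $Z$ are thus homeomorphic to finite simplicial complexes (Bochnak et al., 1998).

The fibers of $Z\to Y$ are nonempty and convex by Lemma 3.1. The projection is closed and has connected fibers, so the preimage of each component of $Y$ is connected. Smale's theorem applies on each component, and Whitehead's theorem gives a homotopy equivalence. ∎

### C.2 Proof of Theorem 3.1

Let $\sigma$ be a selection of $C_1^\pi$. If $o\in B(s)$, transitivity gives $\sigma(o)\in C_1^\pi(o)\subseteq C_1^\pi(s)$. Therefore $C_1^\sigma(s)\subseteq C_1^\pi(s)$ for all $s$, and
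$$W^\sigma\ge W^\pi.\tag{3}$$
If $\sigma$ is also pessimal, then $V^\sigma=W^\pi\le W^\sigma\le V^\sigma$, so $\sigma\in\mathcal R$.

Let $Y=\{\pi:W^\pi(\mu_0)\ge c\}$. The map in the theorem is the inclusion $i:\mathcal R\cap Y\to Y$. Apply Lemma 3.2 to the menus $C_1^\pi$ with $\pi\in Y$, and define
$$p(\pi,\sigma)=\pi,\qquad q(\pi,\sigma)=\sigma,\qquad e(\pi)=(\pi,\pi).$$
By the previous paragraph, $q$ maps $Z$ into $\mathcal R\cap Y$. By Lemma 3.1, $e$ maps $\mathcal R\cap Y$ into $Z$. Clearly $pe=i$ and $qe=\mathrm{id}$.

For $(\pi,\sigma)\in Z$ and $t\in[0,1]$, the policy $(1-t)\pi+t\sigma$ is a selection of $C_1^\pi$, so it lies in $Y$ by (3). This is a homotopy $p\simeq iq$. If $p'$ is a homotopy inverse of $p$, then
$$i(qp')\simeq pp'\simeq\mathrm{id},\qquad (qp')i=qp'pe\simeq qe=\mathrm{id}.$$
So $i$ is a homotopy equivalence. For $c=0$ we have $Y=\Pi$, which is convex, and hence $\mathcal R$ is contractible.

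Finally, suppose $\pi\notin\mathcal R$. Any $\sigma\in\operatorname{Pess}(C_1^\pi)$ is robust and so differs from $\pi$. By (3), the adversarial return is at least $W^\pi(\mu_0)$ on the segment from $\pi$ to $\sigma$. Thus $\pi$ is not a strict local maximizer. ∎

### C.3 Proof of Theorem 3.2

With actions $\{0,1\}$, write $x_s=\pi(1|s)$ and $A^\pi(s)=Q^\pi(s,1)-Q^\pi(s,0)$. Lemma 3.1 gives
$$\pi\in\mathcal R\iff A^\pi(s)\,(x_o-x_s)\ge0\quad\text{for all }s\text{ and all }o\in B(s).\tag{4}$$
The same criterion holds with more actions if the extra ones are copies of action $0$.

Theorem 3.1 shows that statement 1 implies statement 2, which implies statement 3. Suppose now that $B$ is not transitive. Choose $o\in B(u)$ and $v\in B(o)$ with $v\notin B(u)$. These three states are distinct.

Make $u$ and $v$ absorbing, with reward $(1-\gamma)a$ for action $a\in\{0,1\}$. At every other state, action $1$ earns $\gamma/2$ and leads to $v$, while action $0$ earns nothing and leads to $u$. Then
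$$A^\pi(u)=A^\pi(v)=1-\gamma,\qquad A^\pi(s)=\gamma\big(\tfrac12+x_v-x_u\big)\quad(s\ne u,v).$$
At $x\equiv1$ all advantages are positive. Action $1$ is therefore uniquely optimal everywhere, and this is an ISA-MDP. The optimal policy is robust and has $x_u-x_v=0$.

The policy with $x_v=0$ and $x_s=1$ elsewhere also satisfies (4). Indeed, $x$ is constant on $B(u)$, it is minimal at $v$, and it is maximal at the remaining states, whose advantages are negative. This policy has $x_u-x_v=1$.

No robust policy has $0<x_u-x_v<1/2$. In that range $A^\pi(o)>0$, and (4) would give $x_u\le x_o\le x_v$. Hence $\mathcal R$ is disconnected. ∎

## D Analysis on Nearly Transitive ISA-MDPs

**Lemma D.1 (Realization).** *Let $N\ge1$, and let $g_j(z,t)=h_j(z)+b_jt$ for $j\le N$, where $b_j\in\mathbb R$ and $h_j$ is a polynomial on $\mathbb R^m$ with $h_j(\mathbf 1)>0$. There is a nearly transitive instance whose robust policy space is affinely isomorphic to the set $\Omega$ of points $(z,\alpha,\beta,y)\in[0,1]^{m+2+N}$ that satisfy, for every $j$,*
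$$\begin{aligned}&y_j\ge\max\{\alpha,\beta\},\\ &y_j=\alpha=\beta&&\text{if }g_j(z,\alpha-\beta)>0,\\ &y_j=\max\nolimits_ly_l&&\text{if }g_j(z,\alpha-\beta)<0.\end{aligned}\tag{5}$$
*Its unique optimal policy corresponds to the all-ones point.*

*Proof.* Expand each $h_j$ in the variables $(1+z_i)/2$:
$$h_j(z)=\kappa_j+\sum_Mc_{jM}M(z),\qquad M(z)=\prod_{l=1}^{d}\frac{1+z_{i_l}}2,\quad d=\deg M\ge1.$$
Use one list of monomials for all $j$, and include every monomial of degree one.

**States.** Take two absorbing states $u,v$ with reward $(1-\gamma)a$. Their values are $\alpha=x_u$ and $\beta=x_v$, and their advantages are positive.

For each monomial $M$, take a chain $s_1,\dots,s_d$, and give $s_l$ the label $i_l$. For $l<d$, rewards are zero, action $1$ advances to $s_{l+1}$, and action $0$ advances with probability $1/2$ and otherwise leads to $u$. At $s_d$, action $a$ earns $(1+a)/2$ and leads to $u$. Finally, we modify these transitions so that the value of $u$ cancels. Add a single chain of *waiting states* $w_1,\dots,w_{D}$, where $D$ is the largest degree, and put $w_0=u$. From $w_l$, both actions lead to $w_{l-1}$. A failed advance from $s_l$ is redirected to $w_{d-l}$, so every trajectory from $s_l$ reaches $u$ after exactly $d-l+1$ steps.

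To avoid indifferent actions at waiting states, let action $a$ earn $\xi a$ there, with $0<\xi\le1$ fixed below, and give all waiting states the label $1$. Their advantage is $\xi$. The advantage at $s_d$ is $1/2$. For $l<d$, the contributions of $u$ cancel, and
$$A^\pi(s_l)=\tfrac\gamma2\big(V^\pi(s_{l+1})-V^\pi(w_{d-l})\big)\ge\tfrac\gamma2\big((\gamma/2)^{D}-D\xi\big).$$
Choose $\xi=(\gamma/2)^D/(2D)$. Then all labeled states have positive advantage under every policy.

Add test states $o_1,\dots,o_N$, which no transition enters, and write $y_j=x_{o_j}$. Their dynamics are specified below.

**Perturbations.** Form one group for each label, and one group $\{u,v,o_1,\dots,o_N\}$. Let $B(s)$ be the group of $s$, except that $v\notin B(u)$ and $u\notin B(v)$. To realize this by unit balls on the line, place the groups far apart and give each label group diameter less than $1$. Place $u$ and $v$ at distance $3/2$, with the test states within $1/10$ of their midpoint.

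By (4), the robustness conditions at labeled states say exactly that all states with label $i$ use one common probability $z_i$. For such a policy, the first state $s_M$ of a chain of degree $d$ has value
$$V^\pi(s_M)=\gamma^{d-1}M(z)+\gamma^d\alpha+\xi\,E_M(z).$$
Here $\xi E_M$ is the reward collected while waiting, namely
$$E_M(z)=z_1\sum_{l=1}^{d-1}\gamma^{l}\big(1-M_l(z)\big),$$
where $M_l$ is the product of the first $l$ factors of $M$.

We cancel this term by giving each chain a twin with the same labels and transitions, whose last reward is $3(1+a)/8$. The twin also has positive advantages: the bound above holds with $(\gamma/2)^D$ multiplied by $3/4$. If $s_M'$ is its first state, then
$$V^\pi(s_M)-V^\pi(s_M')=\tfrac14\gamma^{d-1}M(z).$$

**Tests.** It follows that there are real coefficients $\lambda_j(s)$, supported on the states $s_M,s_M',u,v$, such that
$$g_j(z,\alpha-\beta)=\kappa_j+\sum_s\lambda_j(s)V^\pi(s),\qquad \sum_s\lambda_j(s)=0 .$$
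Choose $\Lambda>\max_j(|\kappa_j|+\|\lambda_j\|_1)$. At $o_j$, action $1$ earns $\gamma(\kappa_j)_+/\Lambda$ and moves to $s$ with probability $\lambda_j(s)_+/\Lambda$. Action $0$ uses the negative parts in the same way. The remaining probability, which is the same for both actions, goes to $u$. Then
$$A^\pi(o_j)=\frac\gamma\Lambda\,g_j(z,\alpha-\beta).$$
Condition (4) at $u$ and $v$ gives the first line of (5). Given that line, condition (4) at $o_j$ is equivalent to the other two.

At $x\equiv1$ every advantage is positive, since $h_j(\mathbf 1)>0$. So action $1$ is uniquely optimal everywhere, and the instance is an ISA-MDP. For rational data of bounded degree, the construction takes polynomial time. ∎

*Proof of Theorem 3.3.* Index the given polynomials by $j<N$.

**Part 1.** Choose $L$ larger than every $|f_j|$ on the cube. Apply Lemma D.1 with
$$g_j=f_j(z)+L(1-t)\quad(j<N),\qquad g_N=1-t.$$
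If $(\alpha,\beta)\ne(1,0)$, then $g_N>0$ forces $\alpha=\beta$. All $g_j$ are then positive, so $y_j=\alpha$ for every $j$. These points form a cube with coordinates $(z,\alpha)$, which contains the optimum. If $(\alpha,\beta)=(1,0)$, then (5) says exactly that $y=\mathbf 1$ and $z\in X$.

**Part 2.** Add a coordinate $z_0$ with the constraint $z_0\le0$, and replace each original $f_j$ by $f_j+Lz_0$. After renumbering, we may assume that $f_j(\mathbf 1)>0$ for all $j<N$ and that $z^*\ne\mathbf 1$. Put $\psi(z)=\|z-z^*\|_2^2/m\in[0,1]$, and apply Lemma D.1 with
$$g_j=f_j(z)\quad(j<N),\qquad g_N=\psi(z)-t.$$
We deform $\Omega$ in three steps.

First, move all $y_j$ linearly to $\max\{\alpha,\beta\}$. This preserves (5). With these values of $y$, condition (5) depends only on $z$ and $t=\alpha-\beta$: either $t=0$, or all $g_j(z,t)\le0$.

Second, move $(\alpha,\beta)$ linearly to $(t_+,t_-)$, keeping $y_j=\max\{\alpha,\beta\}$. The result is a copy of
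$$\big([0,1]^m\times\{0\}\big)\ \cup\ \{(z,t):z\in X,\ \psi(z)\le t\le1\}.$$

Third, note that these two closed sets meet only at $(z^*,0)$. Contract the first to that point, and lower $t$ to $\psi(z)$ in the second. What remains is the graph of $\psi$ over $X$. The optimum has $t=0$, so it is sent to $(z^*,0)$. ∎

*Proof of Corollary 3.1.* A simplicial complex on $m$ vertices is the subset of $[0,1]^m$ given by $\sum_iz_i=1$ and by $\prod_{i\in F}z_i\le0$ for all non-faces $F$. Part 2 of Theorem 3.3 gives the first claim. Part 1, applied to $z_i(1-z_i)\le0$ for $i\le m$, gives the second.

For the third, we use the following result of Gopalan et al. (2009). Given a 3-CNF formula and two satisfying assignments $z^\circ,z^*$, it is PSPACE-complete to decide whether they are joined by single-variable flips through satisfying assignments.

We may assume that no clause repeats a variable. Read the literals as $z_i$ or $1-z_i$, and impose $\prod_\ell(1-\ell(z))\le0$ for each clause, with the product over its literals. The resulting $X$ is the union of those faces of the cube all of whose vertices satisfy the formula. Its components therefore correspond to those of the flip graph.

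Apply Part 2 of Theorem 3.3 with the point $z^*$. The point with $z=z^\circ$, added coordinate $0$, $(\alpha,\beta)=(1,0)$ and $y=\mathbf 1$ is a deterministic robust policy that retracts to $z^\circ$. It is joined to the optimum in $\mathcal R$ exactly when $z^\circ$ is joined to $z^*$ in $X$. ∎

## E Analysis on the Vulnerability Barrier

### E.1 Proof of Theorem 4.1

The weights in (2) sum to one, and $\pi(s)\in K^\pi(s)\subseteq C_k^\pi(s)$.

**Lemma E.1 (Stability under One More Attack).** *Every selection $\sigma$ of $K^\pi$ satisfies $W^\sigma\ge U_{K^\pi}-H\delta_k$.*

*Proof.* Fix $\nu$ with $\nu(s)\in B(s)$ for all $s$. Since $C_j^\pi(\nu(s))\subseteq C_{j+1}^\pi(s)$, we can write
$$(\sigma\circ\nu)(s)=\sum_{j=1}^{k+1}q_j\,c_j(s),\qquad q_j=p_{j-1},\quad c_j(s)\in C_j^\pi(s).$$
Set $c_0(s)=\pi(s)$ and $q_0=p_{k+1}=0$. The policy $\tau(s)=\sum_jp_jc_j(s)$ is a selection of $K^\pi$, so $V^\tau\ge U_{K^\pi}$.

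Both policies can be run by drawing independent labels $j_0,j_1,\dots$ and playing $a_t\sim c_{j_t}(s_t)$. The only difference is whether the labels have law $p$ or $q$. The expected reward at time $t$, given the labels, is a $[0,1]$-valued function of the first $t+1$ of them.

Let $\rho=\sum_j\sqrt{p_jq_j}$. By the Cauchy–Schwarz inequality,
$$\operatorname{TV}\big(p^{\otimes(t+1)},q^{\otimes(t+1)}\big)\le\sqrt{1-\rho^{2(t+1)}}.$$
Jensen's inequality now gives, for every initial state,
$$(1-\gamma)\big|V^\tau(s)-V^{\sigma\circ\nu}(s)\big|\le(1-\gamma)\sum_{t\ge0}\gamma^t\sqrt{1-\rho^{2(t+1)}}\le\sqrt{\frac{1-\rho^2}{1-\gamma\rho^2}}.$$

It remains to compute $\rho$. With $p_{-1}=0$, the sine addition formula gives $\sqrt{p_{j-1}}+\sqrt{p_{j+1}}=2\cos\varphi\,\sqrt{p_j}$ for $0\le j\le k$. Multiplying by $\sqrt{p_j}$ and summing yields $\rho=\cos\varphi$. The bound above therefore equals $\delta_k$, and minimizing over $\nu$ finishes the proof. ∎

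*Proof of Theorem 4.1.* The estimate on $\delta_k$ follows from $1-\gamma\cos^2\varphi\ge\max\{1-\gamma,\sin^2\varphi\}$ and $\sin\varphi\le4/(k+2)$.

Let $E=\mathcal R_k(\eta)$, and apply Lemma 3.2 to
$$Y=(E\times[0,1])\cup(\Pi\times\{1\}),\qquad K_{\pi,\lambda}(s)=(1-\lambda)\pi(s)+\lambda K^\pi(s).$$
Raising $\lambda$ to $1$ retracts $Y$ onto a convex set. So $Y$ is contractible, and hence so is the lifted space $Z$.

Take $(\pi,\lambda,\sigma)\in Z$. Since $K_{\pi,\lambda}(s)\subseteq K^\pi(s)\subseteq C_k^\pi(s)$, Lemma E.1 gives
$$W^\sigma\ge U_{K^\pi}-H\delta_k\ge W_k^\pi-H\delta_k.$$
If $\lambda=1$, then $V^\sigma=U_{K^\pi}$, and so $\operatorname{Vul}_1(\sigma)\le\delta_k$. If $\lambda<1$, then $\pi\in E$. As $\pi$ is a selection of $K_{\pi,\lambda}$, we have $V^\sigma\le V^\pi\le W_k^\pi+H\eta$, and so $\operatorname{Vul}_1(\sigma)\le\eta+\delta_k$.

The inclusion therefore factors through a contractible space:
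$$E\xrightarrow{\ \pi\mapsto(\pi,0,\pi)\ }Z\xrightarrow{\ (\pi,\lambda,\sigma)\mapsto\sigma\ }\mathcal R_1(\eta+\delta_k).$$
Hence it is null-homotopic.

For the last claim, let $\Gamma$ be the given component. It is compact, semialgebraic and path-connected. Repeat the construction with $\Gamma$ in place of $\Pi$ and $E\cap\Gamma$ in place of $E$. Then $Y$ and $Z$ are path-connected. Every point of $Z$ also satisfies $V^\sigma(\mu_0)\ge W_k^\pi(\mu_0)\ge c$, because $\sigma$ is a selection of $C_k^\pi$. ∎

### E.2 Proof of Theorem 4.2

The environment runs one of two statistical tests on the agent's actions. Every path must cross the threshold of one test while the policy still varies across neighboring states. At that moment the adversary can shift the tested mean by order $1/k$, against a standard error of order $1/\sqrt H$.

**Construction.** Let $n=k+1$ and $T=\lfloor H\rfloor$. Then $T\ge H/2$ and $\gamma^T\ge1/4$. Let $\mathsf U$ be uniform on the *levels* $\{0,\dots,n\}$, and let $\mathbf e_i$ be the point mass at level $i$. For tests $b\in\{1,2\}$, put
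$$w_1=\tfrac34\mathbf e_0+\tfrac14\mathsf U,\quad\theta_1=\tfrac35,\qquad w_2=\tfrac34\mathbf e_n+\tfrac14\mathsf U,\quad\theta_2=\tfrac25,$$
$$f_b(m)=\tfrac12\,\mathbb I(m>\theta_bT)+\frac m{2T}.$$
The states are as follows.

- An absorbing state $u$ has level $0$ and reward $a/2$.
- An absorbing state $v$ has level $n$ and reward $(1+a)/2$.
- Test states $(b,t,m,i)$, for $0\le m\le t<T$ and $0\le i\le n$, have level $i$ and reward zero.

If $t<T-1$, action $a$ leads to $(b,t+1,m+a,i')$ with $i'\sim w_b$. If $t=T-1$, it leads to $v$ with probability $f_b(m+a)$ and to $u$ otherwise. The initial state is $(b,0,0,i)$, with $b$ uniform and $i\sim w_b$.

Let $\omega=1/(2n)$ and $\epsilon=1+\omega$. Place the states of level $i$ at distinct points of $[i,i+\omega]$. For $1\le j\le k$, two states are within distance $j\epsilon$ exactly when their levels differ by at most $j$.

**Monotonicity.** Fix a policy and a test $b$. Define
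$$G_t(m)=\sum_iw_b(i)V^\pi(b,t,m,i)\quad(t<T),\qquad G_T(m)=V^\pi(u)+f_b(m)\big(V^\pi(v)-V^\pi(u)\big).$$
Since $V^\pi(v)\ge V^\pi(u)$, the function $G_T$ is nondecreasing. The number $G_t(m)/\gamma$ is a convex combination of $G_{t+1}(m)$ and $G_{t+1}(m+1)$. By backward induction, $G_t(m)\le\gamma G_{t+1}(m+1)\le G_t(m+1)$. Hence
$$A^\pi(b,t,m,i)=\gamma\big(G_{t+1}(m+1)-G_{t+1}(m)\big)\ge0,\qquad A^\pi(u)=A^\pi(v)=\tfrac12 .$$
By the policy improvement theorem, $V^\pi$ is nondecreasing in the vector $x$. So is each $V^{\pi\circ\nu}$, and therefore so is $W^\pi$.

At $x\equiv1$ we have $G_t(m)=\gamma^{T-t}G_T(m+T-t)$, which is strictly increasing in $m$. Thus action $1$ is uniquely optimal everywhere. The instance is an ISA-MDP, $\pi^*$ is robust at every radius, and Part 3 follows.

Let $\pi^\circ$ play $1$ on levels $0,\dots,k$ and $0$ on level $n$. Then $V^{\pi^\circ}(u)=V^{\pi^\circ}(v)$, so every test state has advantage zero. The policy is constant on $B^k(u)$, and $x_v=0$ is minimal. Criterion (4), applied to $B^k$, proves Part 1.

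**Crossing a Threshold.** For a policy $\pi$, let $\ell_i$ be the minimum of $x_s$ over level $i$, and put $F_b=\sum_iw_b(i)\ell_i$. These quantities are continuous in $\pi$. At the start of the path, $F_1\ge\frac34-\frac1{10}>\theta_1$ and $F_2\le\frac14+\frac1{10}<\theta_2$. At the end, $F_2\ge\frac9{10}$.

Let $\pi$ be the first policy on the path at which $F_1=\theta_1$ or $F_2=\theta_2$. There we have
$$\ell_0-\ell_n=\tfrac43(F_1-F_2)\ge\tfrac4{15},\qquad g:=1+\ell_n-\ell_0\ge\tfrac15.\tag{6}$$
For the second inequality, $F_1=\frac35$ implies $\ell_0\le\frac45$, and $F_2=\frac25$ implies $\ell_n\ge\frac15$.

Consider two adversaries. The first, $\nu_0$, sends each state to a minimizer of $x$ on its own level. The second, $\nu_1$, differs only at test states of level $i<n$, where it picks a minimizer over levels $i$ and $i+1$. Monotonicity gives $V^\pi\ge V^{\pi\circ\nu_0}$, and by definition $W^\pi\le V^{\pi\circ\nu_1}$.

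Under $\nu_0$, the final count of test $b$ has law $\operatorname{Bin}(T,F_b)$, so
$$(1-\gamma)V^{\pi\circ\nu_0}(\mu_0)=\gamma^T\Big(\frac{\ell_0}2+\frac g4\sum_{b=1}^2\mathbb E f_b\big(\operatorname{Bin}(T,F_b)\big)\Big).$$
The same formula holds for $\nu_1$ with smaller means $F_b'$. By (6),
$$F_b-F_b'=\sum_{i<n}w_b(i)(\ell_i-\ell_{i+1})_+\ge\frac{\ell_0-\ell_n}{4(k+2)}\ge\frac1{15(k+2)}.$$

Choose $b$ with $F_b=\theta_b=:\theta$. Put $\Psi(p)=\Pr(\operatorname{Bin}(T,p)>\theta T)$ and $d=\min\{\frac1{15(k+2)},\frac1{5\sqrt T}\}$. Subtract the two formulas and keep only the threshold term of this test, since the other terms are nonnegative. This gives
$$(1-\gamma)\big(V^\pi(\mu_0)-W^\pi(\mu_0)\big)\ge\frac{\gamma^Tg}8\big(\Psi(\theta)-\Psi(\theta-d)\big)\ge\frac{\Psi(\theta)-\Psi(\theta-d)}{160}.\tag{7}$$

**Sensitivity of the Test.** Let $h=\lfloor\theta T\rfloor$. Then $\Psi'(p)=T\Pr(\operatorname{Bin}(T-1,p)=h)$, and $h$ is a mode of $\operatorname{Bin}(T-1,\theta)$. By Chebyshev's inequality, that law puts mass at least $3/4$ on at most $3\sqrt T$ integers. Hence $\Psi'(\theta)\ge\sqrt T/4$.

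For $p\in[\theta-d,\theta]\subseteq[\frac15,\frac35]$,
$$\big|(\log\Psi')'(p)\big|=\frac{|h-(T-1)p|}{p(1-p)}\le\frac{25}4(1+Td).$$
So $\log\Psi'$ varies by at most $\frac{25}4(d+Td^2)\le\frac32$ on this interval, and $\Psi'\ge e^{-3/2}\sqrt T/4\ge\sqrt T/20$ throughout it.

The right side of (7) is therefore at least $d\sqrt T/3200$. Finally, $T\ge H/2$ and $k+2\le3k$ give $d\sqrt T\ge\frac1{64}\min\{1,\sqrt H/k\}$. This proves Part 2. ∎

## F Limitations and Future Work

Our positive results concern finite MDPs and the full class of stationary policies. A restricted network class need not contain the paths that we construct, although the lower bound applies to it whenever it approximates the two endpoints. The constants in Theorems 4.1 and 4.2 are far apart, and we have not optimized them.

The obstructions are worst-case statements about particular starting policies. In an ISA-MDP, a state-independent policy is always joined to an optimal policy by a robust segment, though the return may fall along it. Finally, Theorem 4.1 proves that paths of low vulnerability exist, but not that gradient methods follow them. Whether training against the random-radius adversary in (2) helps in practice remains to be tested.
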